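\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[T1]{fontenc}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}

\title{Emission tomography from a single projection in white noise\\ with a rough random attenuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

We study the recovery of a source of $d+1$ variables from one attenuated projection, which is a function of $d$ variables, observed in white noise. This is impossible when the attenuation is smooth. We assume instead that it is an observed, bounded random field whose law has a square integrable density with respect to a Gaussian law of Mat\'ern type with H\"older index $h$. For $s>h+(1-d)/2$ we find the exact order of the minimax $L^2$ risk over Sobolev balls of smoothness $s>0$. It is polynomial, has an elbow, and is attained by a non adaptive iterative estimator. For $s<h+(1-d)/2$ no estimator is uniformly consistent. We also prove that the projection is almost surely injective on the ball when $s>h+1/2$, and we find the critical H\"older exponent of its inverse. It is almost surely not injective when $s<h+1/2$. Between the two thresholds the source is therefore estimated at a polynomial rate, although almost every realization of the operator has a kernel in the class.

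\bigskip
\textit{Keywords:} Attenuated X-ray transform; Inverse problem; Minimax risk; Nonparametric estimation; Random operator; Stability.

\section{Motivations and preliminaries}

\subsection{Emission tomography in practice}

In single photon emission tomography each pixel of a detector counts the photons emitted along one line. Call $x$ the position of the pixel, $y$ the depth, $f$ the activity of the tracer and $\mu$ the attenuation of the medium. One position of the detector measures
\begin{equation}\label{op}
A_\mu f(x)=\int_0^1 f(x,y)\,a_\mu(x,y)\,dy,\qquad a_\mu(x,y)=\exp\Big(-\int_0^y\mu(x,t)\,dt\Big).
\end{equation}
\citet{W} uses this device to motivate inverse problems with random operators. He notes that the attenuation profile changes from pixel to pixel, and proposes to regard $\mu$ as a random function revealed by additional measurements. His theorems then concern a simpler model, a convolution in one variable with a random filter. Under his conditions the rates have the same exponents as for a deterministic filter \citep{JKPR}.

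We return to \eqref{op}. The problem looks hopeless, since the data have one variable fewer than the unknown, and for a smooth $\mu$ the operator does annihilate smooth sources. We show that the variation of the profile between pixels, if it is rough and random, supplies the missing variable. Neighbouring pixels see nearly the same activity through different weights, and so they give different linear equations for it.

\subsection{Estimation in inverse problems with random operators}

In the statistical literature randomness of the operator is usually a measurement error whose cost has to be assessed, see \citet{EK}, \citet{CH} and \citet{HR}. Here it is the reason why the target can be estimated at all.

In tomography the classical results use many directions. The attenuated transform is inverted from all lines in \citet{ABK} and \citet{No}, and minimax rates without attenuation go back to \citet{JS}. Without attenuation finitely many projections do not determine the source \citep{SSW}. \citet{BIPT} recover the source along one line, but from measurements at many frequencies, which provide the extra variable.

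The idea that a random obstacle encodes a volume on a plane sensor is due to \citet{PXB} and \citet{BPS}, who introduced it in optics as reference structure tomography. On the mathematical side, \citet{ASS} prove uniqueness and Lipschitz stability from one random experiment in several inverse problems, for finite dimensional classes of unknowns. A related mechanism appears in rough path theory, where the roughness of a path allows one to recover the integrand from the integral \citep{HP}. We know of no earlier uniqueness theorem, stability estimate or rate for \eqref{op} over a whole Sobolev ball.

\bigskip
The model is defined in Section 2 and the estimator in Section 3. Section 4 states and discusses the theorems, and Section 5 proves them.

\section{The model}

Let $d\ge1$ and $Q=[0,1]^d\times[0,1]$. We observe a random continuous function $\mu$ on $Q$, together with
\begin{equation}\label{model}
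dX_n(x)=A_\mu f(x)\,dx+\sigma n^{-1/2}\,dW(x),\qquad x\in[0,1]^d.
\end{equation}
Here $\sigma>0$ is known and $dW$ is a Gaussian white noise independent of $\mu$. We write $\|\cdot\|$ for $L^2$ norms and $\langle g,w\rangle=\int_0^1gw$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ do not depend on $n$, on $f$ or on the resolution levels.

\subsection{The target function}

\begin{definition}
For $s>0$ and $R>0$, $M(s,R)$ is the set of real functions $f$ supported in $[1/4,3/4]^{d+1}$ with $\|f\|_{H^s(\mathbb R^{d+1})}\le R$.
\end{definition}

\noindent The minimax risk is
$$R_n=\inf_{\hat f_n}\ \sup_{f\in M(s,R)}E_f\|\hat f_n-f\|,$$
where $\hat f_n$ ranges over measurable functions of $(X_n,\mu)$. As in \citet{W}, the expectation bears on both the noise and the operator, and the law of the operator does not depend on $f$.

\subsection{The attenuation}

Fix $h>0$ and put
$$\nu=h+1/2.$$
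Let $Z$ be a centered stationary Gaussian field on $\mathbb R^{d+1}$ whose spectral density is $\asymp(1+|\xi|)^{-2\nu-d}$. Mat\'ern fields of index $h$ are the standard examples. The paths of $Z$ are locally $C^{h'}$ for all $h'<h$. We restrict $Z$ to $Q$ and assume the following.

\bigskip
\noindent\textit{$C_h$: There is a constant $m$ such that $\|\mu\|_\infty\le m$ almost surely, and the law of $\mu$ has a square integrable density with respect to the law of $Z$.}

\bigskip
For example, let $\mu_0$ be a smooth background with values in $(0,m)$, and let $\mu$ be $\mu_0+Z$ conditioned to stay in $(0,m)$. Then $C_h$ holds by the Cameron--Martin formula, and the attenuation is positive. The amplitude of $Z$ may be arbitrarily small.

\section{The estimator}

Put $\omega_l=\pi(l-1/2)$, $\varphi_l(y)=\sqrt2\sin(\omega_ly)$ and $\psi_l(y)=\sqrt2\cos(\omega_ly)$ for $l\ge1$. Both families are orthonormal bases of $L^2[0,1]$. Let $\Pi_L$ be the projection on $F_L=\operatorname{span}(\varphi_1,\dots,\varphi_L)$. For $k\in\mathbb Z^d$ let $e_k(x)=\exp(2\pi\mathrm i\,k\cdot x)$ and $|k|=\max_r|k_r|$. We denote by $g_{kl}$ the coefficients of $g\in L^2(Q)$ in the basis $e_k\otimes\varphi_l$, and by $V_\Lambda$ the span of the basis vectors with $(k,l)\in\Lambda$.

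Let $N$ be a power of two and let $L\le N$. We cut the detector into cells $C_i=x_i+[0,1/N]^d$, where $x_i=i/N$ and $i\in\{0,\dots,N-1\}^d$. Take a real $\theta=\partial_1^q\theta^\circ$, with $\theta^\circ\in C_c^\infty((0,1)^d)$, $\int\theta^2=1$ and $q$ large, and put $\theta_i(x)=N^d\theta(Nx-i)$. The first step isolates an independent piece of the attenuation above each cell.

\begin{lemma}\label{split}
Let $\kappa=c_0N^{-\nu}$, with $c_0>0$ a small constant. Then $Z$ can be realized as
$$Z(x,y)=Z'(x,y)+\kappa\sum_i\theta(Nx-i)\sum_{l\le L}\xi_{il}\psi_l(y),$$
where the $\xi_{il}$ are independent standard normal variables and $Z'$ is a centered Gaussian field independent of them.
\end{lemma}

We draw $\xi$ from its conditional law given $Z=\mu$ and compute $Z'$. Put $a_i=a_{Z'}(x_i,\cdot)$, let $M_i$ be the positive operator $w\mapsto\Pi_L(a_iw)$ on $F_L$, and set
$$\eta_i=M_i^{-1}\sum_{l\le L}\omega_l\xi_{il}\varphi_l .$$
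For a continuous $z$ put $(\cA_zg)_i=-\kappa^{-1}\int\theta_i\,A_zg$, and write $\cA=\cA_\mu$. The data are reduced to
$$Y_i=-\kappa^{-1}\int\theta_i\,dX_n=(\cA f)_i+\epsilon_i .$$
The $\epsilon_i$ are independent centered normal variables with variance $\asymp\tau^2$, where $\tau^2=N^{2\nu+d}/n$.

Let $G_j$ be the set of indices $i$ whose coordinates are all congruent to $2^j$ modulo $2^{j+1}$. These sets are disjoint, and $(x_i)_{i\in G_j}$ is a lattice with $N_j=2^{-j-1}N$ points per side. We correlate the data with the attenuation through
$$S_{j,\Lambda}Y=\sum_{(k,l)\in\Lambda}\Big(N_j^{-d}\sum_{i\in G_j}Y_i\,\overline{e_k(x_i)}\,\langle\eta_i,\varphi_l\rangle\Big)e_k\otimes\varphi_l .$$
This operator only approximates the inverse of $\cA$. We therefore apply it repeatedly to the residual, each time on fresh cells, in the manner of the golfing scheme of \citet{Gr}. Define
$$\Lambda(L,s')=\{(k,l):\ 1\le l\le L,\ |k|\le L(L/l)^{1/s'}\},\qquad\Lambda_j=\Lambda(2^{-j}L,s'),$$
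and compute
\begin{equation}\label{est}
\hat f^{(J+1)}=0,\qquad\hat f^{(j)}=\hat f^{(j+1)}+S_{j,\Lambda_j}\big(Y-\cA\hat f^{(j+1)}\big),\quad j=J,\dots,0.
\end{equation}
The estimator $\hat f_n$ is the projection of $\operatorname{Re}\hat f^{(0)}$ on the $L^2$ ball of radius $R$. It is randomized through $\xi$, and averaging over $\xi$ removes the randomization without increasing the risk. The parameters $L,N,J,s',q$ are given in Section \ref{sharp}. They depend on $s$, so the estimator is not adaptive.

\section{Main results}

Put $s^*=d+\nu(d+1)$. We speak of the smooth case when $s\ge s^*$ and of the rough case when $s<s^*$. Let
$$\alpha_1=\frac{s}{2s+d+3+2\nu(1+1/d)},\qquad\alpha_2=\frac{s}{2s+d+3}\Big(1-\frac{2\nu}{2s+d}\Big),\qquad\alpha=\min(\alpha_1,\alpha_2).$$
Then $\alpha=\alpha_1$ in the smooth case and $\alpha=\alpha_2$ in the rough case.

\begin{theorem}\label{low}
Assume $C_h$. If $s>\nu-d/2$ then $R_n\gtrsim n^{-\alpha}$. If $s<\nu-d/2$ then $R_n\gtrsim1$.
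\end{theorem}

\begin{theorem}\label{up}
Assume $C_h$ and $s>\nu-d/2$. The estimator of Section 3 satisfies
$$\sup_{f\in M(s,R)}E_f\|\hat f_n-f\|\lesssim n^{-\alpha}.$$
Hence $R_n\asymp n^{-\alpha}$.
\end{theorem}

The third theorem concerns one realization of the operator, acting on all sources at once. For $s>\nu$ put
$$\beta=\max\Big(1+\frac1d,\ \frac{s+1}{s-\nu}\Big),\qquad\gamma=\frac{s}{s+1+\nu\beta}.$$
In the rough case this gives $\gamma=(s-\nu)/(s+1)$.

\begin{theorem}\label{stab}
Assume $C_h$.
\begin{enumerate}
\item[(i)] Let $s>\nu$. Almost surely, for every $0<\gamma'<\gamma$ there is a finite $C(\mu,\gamma')$ such that
$$\|f-g\|\le C(\mu,\gamma')\,\|A_\mu f-A_\mu g\|^{\gamma'}\qquad\text{for all }f,g\in M(s,R).$$
Almost surely, no such inequality holds with an exponent $\gamma'>\gamma$.
\item[(ii)] Let $s<\nu$. Almost surely there is a nonzero $f\in M(s,R)$ with $A_\mu f=0$.
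\end{enumerate}
\end{theorem}

For a plane source ($d=1$), Theorems \ref{low} and \ref{up} say that estimation succeeds if the source is smoother than the medium and fails if it is rougher. For a volume ($d=2$) and $h\le1/2$, the rate is polynomial for every $s>0$. In contrast, for a $C^\infty$ attenuation the function \eqref{kernel} below is a $C^\infty$ element of the kernel, so the risk does not tend to zero for any $s$.

The two cases have an informal explanation. To first order, the part of $A_\mu f$ at frequency $N$ contains the term $-\int\mu_N(x,y)\big(\int_y^1fa_\mu\big)dy$, where $\mu_N$ is the corresponding part of $\mu$. Each of $N^d$ cells thus gives a random linear functional, of size $N^{-\nu}$, of a primitive of the source. Estimating $L^{d+1}$ coefficients of $f$ then costs a variance $L^{d+3}N^{2\nu}/n$, so $N$ should be small. Two obstacles prevent this. There must be as many equations as unknowns, that is $N^d\gtrsim L^{d+1}$. Also, below the frequency $n^{1/(2s+d)}$ the oscillations of $f$ itself mask the useful term more than the noise does. The first obstacle decides the smooth case and the second the rough case.

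The thresholds of Theorems \ref{up} and \ref{stab} differ by $d/2$. When $\nu-d/2<s<\nu$, the minimax risk computed for a fixed realization of $\mu$ is almost surely bounded away from zero, while $R_n$ decreases polynomially. The invisible sources must be tailored to the fine details of $\mu$, and a source chosen before $\mu$ cannot be. So the random model cannot be analysed one realization at a time.

We do not decide consistency at $s=\nu-d/2$ or injectivity at $s=\nu$. The results also assume that $\mu$ is observed exactly, and the estimator uses its fine scales.

\section{Proofs of the lower and upper bounds}

For $g\in L^2[0,1]$ put $G(y)=\int_y^1g$ and
$$\|g\|_-^2=\|G\|^2=\sum_l\omega_l^{-2}|\langle g,\varphi_l\rangle|^2 .$$
If $w\in H^1[0,1]$ and $w(0)=0$, then $\langle g,w\rangle=\langle G,w'\rangle$ and $\|w'\|^2=\sum\omega_l^2|\langle w,\varphi_l\rangle|^2$. Thus $\|\cdot\|_-$ is dual to $\|w'\|$, and $\|bg\|_-\lesssim\|b\|_{C^1}\|g\|_-$. For $g$ on $Q$ we set $\|g\|_-^2=\int\|g(x,\cdot)\|_-^2dx$. In both cases we put $\|g\|_\lambda^2=\|g\|^2+\lambda^2\|g\|_-^2$. An event is \emph{negligible} if its probability is $O(N^{-A})$ for every $A$.

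\subsection{Properties of the attenuation}

\begin{proof}[Proof of Lemma \ref{split}]
Let $u_{il}=\kappa\,\theta(Nx-i)\psi_l(y)$, multiplied by a fixed smooth cutoff in $y$ equal to one on $[0,1]$. The supports are disjoint in $i$, the $\psi_l$ are orthogonal and $L\le N$. Hence $\|\sum c_{il}u_{il}\|_{H^t}\lesssim\kappa N^{t-d/2}|c|_2$ for integer $t\ge0$, and for all $t\ge 0$ by interpolation. Take $t=\nu+d/2$. By duality, if $c_0$ is small, every finite signed measure $\varpi$ on $Q$ satisfies
$$\sum_{i,l}\varpi(u_{il})^2\le Cc_0^2\|\varpi\|^2_{H^{-\nu-d/2}(\mathbb R^{d+1})}\le\Var\varpi(Z).$$
So the covariance of $Z$ minus $\sum u_{il}\otimes u_{il}$ is a covariance, which defines $Z'$.
\end{proof}

From now on $z$ denotes either $Z$ or $Z'$, and $E_z=\{\|z\|_\infty\le m+1\}$. For a finite signed measure $\varpi$ on $[0,1]^d$ let $\zeta_\varpi(y)=\int z(x,y)\,\varpi(dx)$. The covariance of $z$ is at most that of $Z$, whose spectral density is $\lesssim(1+|\xi_x|)^{-2\nu-d}$. Plancherel's identity in $y$ then gives
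\begin{equation}\label{var}
\Var\sum_i\langle g_i,\zeta_{\varpi_i}\rangle\lesssim\int_0^1\Big\|\sum_ig_i(y)\varpi_i\Big\|^2_{H^{-\nu-d/2}(\mathbb R^d)}dy .
\end{equation}
Fix $\delta$ with $0<2\delta<\min(h,1/2)$ and $h-\delta\notin\mathbb N$, and put
$$[z]=1+\|z\|_{C^{h-\delta}(Q)}+\sup_{x\ne x',\,y}\frac{\big|\int_0^y(z(x,t)-z(x',t))\,dt\big|}{|x-x'|^{1/2+2\delta}}.$$
By \eqref{var}, the variance of $\int_y^{y'}(Z(x,t)-Z(x',t))dt$ is $\lesssim|y-y'||x-x'|^{2b}$ for every $b<\min(\nu,1)$. Kolmogorov's criterion, applied in $y$ and then in $x$ with values in $C[0,1]$, shows that $[Z]<\infty$. By Fernique's theorem $[Z]$ has Gaussian tails. So does $[Z']$, uniformly in $N$ and $L$, by Jensen's inequality and $Z'=E(Z\mid Z')$.

The next lemma is a local linearization in the spirit of \citet{Bo}. Its point is that only the weak norm of $g$ appears. We write $d^*t$ for Lebesgue measure on $[0,1]$ plus a unit mass at $0$.

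\begin{lemma}\label{lin}
Let $\varpi$ have total variation $\lesssim1$, be carried by a cube of side $\ell$ in $[0,1]^d$, and annihilate the polynomials of degree at most $2h$. Put $I(g)=\int\langle g,a_z(x,\cdot)\rangle\,\varpi(dx)$. On $E_z$, for all $g\in L^2[0,1]$,
\begin{equation}\label{lin1}
|I(g)|^2\lesssim\int\Big|\int_t^1G\zeta_\varpi\Big|^2d^*t+\|g\|_-^2\int_0^1\Big|\int_0^t\zeta_\varpi\Big|^2dt+[z]^C\ell^{2\nu+2\delta}\|g\|_-^2 .
\end{equation}
For deterministic $g$ and each $r<\infty$,
\begin{equation}\label{lin2}
\big(E\one_{E_z}|I(g)|^r\big)^{1/r}\lesssim\ell^\nu\|g\|_- .
\end{equation}
\end{lemma}

\begin{proof}
Fix $x_0$ in the cube. Put $a_0=a_z(x_0,\cdot)$ and $\Delta(x,y)=\int_0^y(z(x,t)-z(x_0,t))dt$. Since $\varpi$ has zero mass,
$$\int a_z(x,y)\,\varpi(dx)=a_0(y)\Big(\varrho(y)-\int_0^y\zeta_\varpi\Big),\qquad\varrho=\int(e^{-\Delta}-1+\Delta)\,d\varpi .$$
We have $\varrho(0)=0$ and $\varrho'=\int uv\,d\varpi$, where $u=\partial_y\Delta$ and $v=1-e^{-\Delta}$. For fixed $y$, both $u$ and $v$ vanish at $x_0$ and have $C^{h-\delta}$ norm $\lesssim[z]^C$ in $x$. Let $T_u,T_v$ be their Taylor polynomials at $x_0$ of degree $\lfloor h-\delta\rfloor$. Then $\varpi$ annihilates $T_uT_v$, and on the cube
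$$|uv-T_uT_v|\le|u-T_u||v|+|T_u||v-T_v|\lesssim[z]^C\big(\ell^{h-\delta}\ell^{1/2+2\delta}+\ell\,\ell^{h-\delta}\big)\lesssim[z]^C\ell^{\nu+\delta}.$$
As $\|a_0\|_{C^1}\lesssim1$, the contribution of $\varrho$ is bounded by the last term of \eqref{lin1}. For the main part we write $a_0(y)=1+\int_0^ya_0'$ and obtain
$$\Big\langle g,a_0\int_0^\cdot\zeta_\varpi\Big\rangle=\int_0^1G\zeta_\varpi+\int_0^1a_0'(t)\Big(\int_t^1G\zeta_\varpi+G(t)\int_0^t\zeta_\varpi\Big)dt .$$
This proves \eqref{lin1}. Finally $|\hat\varpi(\xi)|\lesssim\min(1,(\ell|\xi|)^{\lfloor2h\rfloor+1})$ and $\lfloor2h\rfloor+1>\nu$, so $\|\varpi\|_{H^{-\nu-d/2}}\lesssim\ell^\nu$. Now \eqref{lin2} follows from \eqref{var}, \eqref{lin1} and the equivalence of Gaussian moments.
\end{proof}

By $C_h$ and the Cauchy--Schwarz inequality, \eqref{lin2} also holds for $z=\mu$, and $[\mu]$ has moments of all orders.

\subsection{Lower bound}

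\subsubsection{Construction of the perturbations}

Take real functions $\phi\in C_c^\infty((0,1)^d)$ and $\phi^\circ\in C_c^\infty(0,1)$ of unit $L^2$ norm, with $\int\phi^\circ=0$. Let $L$ be a large multiple of $8$. Consider the functions
$$L^{(d+1)/2}\phi(Lx-k)\,\phi^\circ(Ly-l),\qquad(k,l)\in\mathbb Z^{d+1},$$
which are supported in $[3/8,5/8]^{d+1}$. There are $D=(L/4)^{d+1}$ of them, which we call $\phi_1,\dots,\phi_D$. They are orthonormal, and $\phi_\vartheta=\sum\vartheta_i\phi_i$ satisfies $\|\phi_\vartheta\|_{H^s}\lesssim L^s|\vartheta|_2$.

Let $\chi(x,y)=\chi_1(x)\chi_2(y)$ be supported in $[1/4,3/4]^{d+1}$, with smooth factors which take values in $[0,1]$ and equal one on $[3/8,5/8]^d$ and $[3/8,5/8]$ respectively. Put
$$b(x)=\langle\chi_2,a_\mu(x,\cdot)\rangle\asymp1,\qquad g_i=A_\mu\phi_i/b,\qquad g_\vartheta=\sum\vartheta_ig_i .$$
For any function $w$ of $x$ alone,
\begin{equation}\label{mask}
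A_\mu(\phi_\vartheta+\chi w)=\chi_1b\,(g_\vartheta+w),\qquad\int_Q(\phi_\vartheta+\chi w)\phi_i=\vartheta_i .
\end{equation}
Thus $w$ can hide $\vartheta$ to the extent that $g_\vartheta$ is smooth. We regard $g_i$ and $w$ as functions on the torus $\mathbb T^d$, and note that $\|\chi w\|_{H^s}\lesssim\|w\|_{H^s(\mathbb T^d)}$. Let $K_0\asymp L^{1+1/d}$ be the largest integer with $(2K_0+1)^d\le D/2$.

\begin{proposition}\label{tail}
For $K\ge K_0$ and $i\le D$, we have $E\sum_{|k|>K}|\hat g_i(k)|^2\lesssim L^{-2}K^{-2\nu}$.
\end{proposition}

\begin{proof}
Call a random function $v$ on $[0,1]^d$ \emph{regular} if on every cube of side $\ell$ there is a random polynomial $T$, of bounded degree, such that
$$\|v(x)\|_{L^r(P)}\lesssim1,\qquad\|v(x)-T(x)\|_{L^r(P)}\lesssim\ell^\nu$$
for all $x$ in the cube and each $r<\infty$. Products of regular functions are regular.

Let $\mathcal K(x,x')$ be the kernel of the $L^2$ projection, on the cube, onto polynomials of degree at most $2h$. Apply \eqref{lin2} to $\varpi=\delta_x-\mathcal K(x,x')dx'$. This shows that $b$ is regular. Next, $g=L^{3/2}\phi^\circ(L\cdot-l)$ has zero integral and $\|g\|_-\lesssim1$. So $\langle g,a_\mu(x,\cdot)\rangle=\langle g,a_\mu(x,\cdot)-1\rangle$ is bounded, and it is regular uniformly in $L$ and $l$. If $b_0$ is the value of $b$ at a point of the cube, then $|b-b_0|\lesssim[\mu]\ell^{1/2}$ there, and
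$$1/b=\sum_{0\le r<r_0}(b_0-b)^r/b_0^{r+1}+O(|b-b_0|^{r_0}).$$
Taking $r_0\ge2\nu$ shows that $1/b$ is regular.

Therefore $g_i$ is $L^{d/2-1}$ times a translate of $\phi(L\cdot)$ times a regular function. If $\ell\lesssim1/K_0$ then $L\ell\lesssim\ell^{1/(d+1)}$. On a cube of side $\ell$, the translate of $\phi(L\cdot)$ is then within $O(\ell^\nu)$ of a Taylor polynomial of fixed degree. Consequently the finite difference of $g_i$ of a fixed large order $r_1$, with step $t\in[-1/K,1/K]^d$, has second moment $\lesssim L^{d-2}K^{-2\nu}$ at each point. It vanishes outside a set of measure $\lesssim L^{-d}$. By Parseval's identity,
$$E\sum_k|e_k(t)-1|^{2r_1}|\hat g_i(k)|^2\lesssim L^{-2}K^{-2\nu}.$$
To conclude, note that the average of $|e_k(t)-1|^{2r_1}$ over these steps is $\gtrsim1$ when $|k|>K$.
\end{proof}

\subsubsection{Proof of Theorem \ref{low}}

Put $N_*=n^{1/(2s+d)}$. When $s>\nu-d/2$, the definition of $\alpha$ says that
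\begin{equation}\label{balance}
L^{2s+d+3}\max(N_*,L^{1+1/d})^{2\nu}\asymp n\qquad\text{for }L\asymp n^{\alpha/s}.
\end{equation}
We use the prior $f=\phi_\vartheta+\chi w$, independent of $\mu$. The $\vartheta_i$ are independent $\mathcal N(0,v)$ variables, with $v=c_1L^{-2s}/D$. The function $w$ is an independent centered stationary Gaussian field on $\mathbb T^d$, with Fourier variances $v_k$ chosen as follows.
\begin{itemize}
\item If $s>\nu-d/2$, take $L\asymp n^{\alpha/s}$, fix $t\in(2\nu,2s+d)$, and put $v_k=c_1n^{-1}(N_*/|k|)^t$ for $1\le|k|\le N_*$.
\item If $s<\nu-d/2$, take $L$ fixed, fix $t\in(2s+d,2\nu)$, and put $v_k=c_1|k|^{-t}$ for $k\neq0$.
\end{itemize}
The other $v_k$ are zero. In both cases $E\|f\|_{H^s}^2\lesssim c_1$. We fix $c_1$ so small that $P(f\notin M(s,R))\le1/8$.

Since $0\le\chi_1b\le e^m$, \eqref{mask} shows that $X_n$ can be simulated from $\mu$ and
$$d\tilde X=(g_\vartheta+w)\,dx+e^{-m}\sigma n^{-1/2}d\tilde W,$$
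by multiplying by $\chi_1b$ and adding independent noise. We give the statistician $\tilde X$, and also the exact values of $\hat g_\vartheta(k)$ for $|k|\le K_0$. Given $\mu$, these values are at most $D/2$ real linear forms in $\vartheta$. Their common kernel $\mathcal N_0$ has dimension at least $D/2$. The posterior law of $\vartheta$ is Gaussian, with covariance $(v^{-1}+\mathcal I)^{-1}$ on $\mathcal N_0$, where the information matrix satisfies
$$\operatorname{tr}\mathcal I\lesssim\sum_{i\le D}\sum_{|k|>K_0}\frac{|\hat g_i(k)|^2}{v_k+1/n}.$$
We sum Proposition \ref{tail} over dyadic shells. In the first case $t>2\nu$, and we get
$$E\operatorname{tr}\mathcal I\lesssim DnL^{-2}\max(N_*,K_0)^{-2\nu}.$$
By \eqref{balance}, $vE\operatorname{tr}\mathcal I\lesssim D$. In the second case $t<2\nu$, so the same bound holds uniformly in $n$.

With probability at least $1/2$ we therefore have $v\operatorname{tr}\mathcal I\le CD$. Then at least $D/4$ eigenvalues of the posterior covariance are at least $v/(1+4C)$. By Anderson's inequality, for a small $c_2>0$, every ball of radius $c_2\sqrt{vD}\asymp L^{-s}$ has posterior mass at most $1/2$. By \eqref{mask} and Bessel's inequality, any estimator has $\|\hat f_n-f\|\ge c_2\sqrt{vD}$ with probability at least $1/4$ under the prior. Removing the event $f\notin M(s,R)$ leaves probability at least $1/8$. Hence $R_n\gtrsim L^{-s}$. \qed

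\subsection{Upper bounds}

In this section we take $\mu=Z$, and we return to the actual law of $\mu$ at the end. We fix $c>0$ and integers
\begin{equation}\label{pq}
p\ge\max\big(s,(\nu+d+1)/c\big),\qquad q\ge p+2\nu+d .
\end{equation}
The integer $N$ is large. Put $|Y|_j^2=N_j^{-d}\sum_{i\in G_j}|Y_i|^2$. By the Cauchy--Schwarz inequality on each cell,
\begin{equation}\label{crude}
|\cA_zg|_j\lesssim2^{jd/2}N^\nu\|A_zg\| .
\end{equation}
Throughout, $\Lambda\subset\{|k|\le K\}\times\{1,\dots,N\}$ with $1\le K<N_j/2$. The $e_k$ with $|k|\le K$ are then orthonormal for the uniform law on any translate of the lattice $(x_i)_{i\in G_j}$. We call this discrete orthogonality. We put
$$\rho_j^2=|\Lambda|/N_j^d,\qquad B_j=1+\rho_j+(K/N_j)^{d/2}\log^2N .$$

\subsubsection{Properties of the discretized operator}

We use Corollary 2.2 and Lemma 2.5 of \citet{BBH} in the following form. Let $X=\sum_r\xi_rX_r$, where the $\xi_r$ are independent standard normal variables and the $X_r$ are complex matrices with at most $D\ge2$ rows and columns. Put $\sigma_X^2=\max(\|EX^*X\|,\|EXX^*\|)$, and let $v_X^2$ be the norm of the covariance matrix of the entries of $X$. Then, with a universal constant $C$,
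\begin{equation}\label{bbh}
P\big(\|X\|>C(\sigma_X+v_X\log^{3/2}D+v_Xt)\big)\le e^{-t^2}\qquad\text{for all }t\ge0 .
\end{equation}

\begin{lemma}\label{matrix}
Let $(z_{il})$ be a centered real Gaussian vector whose covariance has norm $\lesssim1$. Let $X$ have entries $N_j^{-d/2}e_k(x_i)z_{il}$, with $i\in G_j$ and $(k,l)\in\Lambda$. Then $(E\|X\|^r)^{1/r}\lesssim B_j$ for $r=\log^2N$.
\end{lemma}

\begin{proof}
After adding an independent Gaussian vector and using Jensen's inequality, we may assume that the $z_{il}$ are independent and standard. Then $EX^*X=I$, $EXX^*=\rho_j^2I$ and $v_X^2\le(2K+1)^d/N_j^d$. It remains to integrate \eqref{bbh}.
\end{proof}

Let $g^\perp$ be the difference between $g$ and its projection onto the functions which, on each cell, are polynomials in $x$ of degree less than $p$. Splitting $g$ at $|k|=N$ and applying the Bramble--Hilbert lemma to the low frequencies gives
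\begin{equation}\label{approx}
\|g^\perp\|^2\lesssim\sum_{k,l}\min(1,|k|/N)^{2p}|g_{kl}|^2 .
\end{equation}

\begin{lemma}\label{bound}
(a) For deterministic $g\in L^2(Q)$,
$$E\one_{E_z}|\cA_zg|_j^2\lesssim2^{jd}\big(\|g\|_-^2+N^{2\nu}\|g^\perp\|^2\big).$$
(b) On $E_z$, outside a negligible event, all $u\in V_\Lambda$ satisfy
$$|\cA_zu|_j\lesssim B_j\|u\|_-+2^{jd/2}N^\nu\|u^\perp\| .$$
\end{lemma}

\begin{proof}
Let $P$ run through a real orthonormal basis of the polynomials of degree less than $p$ on $[0,1]^d$. On $C_i$ write $g-g^\perp=\sum_PP(Nx-i)g_{iP}(y)$. The term $g^\perp$ is controlled by \eqref{crude}. The others contribute $-\kappa^{-1}I(g_{iP})$ to $(\cA_zg)_i$, where $I$ is taken with $\varpi_i=\theta_i(x)P(Nx-i)dx$. By \eqref{pq}, this measure satisfies the assumptions of Lemma \ref{lin} with $\ell=1/N$. Since $\sum_P\|g_{iP}\|_-^2\le N^d\int_{C_i}\|g(x,\cdot)\|_-^2dx$, part (a) follows from \eqref{lin2}.

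For (b), fix $P$ and write $\zeta_i=\zeta_{\varpi_i}$. The function $\theta P$ is a derivative of order $q-p\ge\nu+d/2$ of a function in $C_c^\infty((0,1)^d)$. Interpolation between $L^2$ and $H^{-(q-p)}$ gives $\|\sum c_i\varpi_i\|_{H^{-\nu-d/2}}\lesssim N^{-\nu}|c|_2$. By \eqref{var},
\begin{equation}\label{cov}
\Var\sum_i\langle g_i,N^\nu\zeta_i\rangle\lesssim\sum_i\|g_i\|^2 .
\end{equation}
For $u\in V_\Lambda$, the primitive of $u_{iP}$ has the form $\sum_\Lambda c_{kl}e_k(x_i)\psi_l$, where $|c_{kl}|\le|u_{kl}|/\omega_l$ and $c_{kl}$ does not depend on $i$. We insert this in \eqref{lin1} and average over $i\in G_j$:
$$N_j^{-d}\sum_{i\in G_j}N^{2\nu}|I(u_{iP})|^2\lesssim\Big(\int\|X_t\|^2d^*t+\int_0^1\|X_t'\|^2dt+[z]^CN^{-2\delta}\Big)\|u\|_-^2 .$$
Here $X_t$ is the matrix of Lemma \ref{matrix} with $z_{il}=N^\nu\int_t^1\psi_l\zeta_i$. The matrix $X'_t$ has index set $\{|k|\le K\}\times\{1\}$ and $z_{i1}=N^\nu\int_0^t\zeta_i$, and it is applied to $(c_{kl})_k$ for each $l$ separately. By \eqref{cov}, Lemma \ref{matrix} applies to both. By the inequalities of Minkowski and Markov, the two integrals are $\lesssim B_j^2$ except with probability $O(e^{-\log^2N})$. The last term is at most one outside a negligible event.
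\end{proof}

\subsubsection{Properties of the estimated coefficients}

We write $E'$ for the conditional expectation given $Z'$.

\begin{proposition}\label{step}
Let $\Lambda\subset\{|k|\le K\}\times\{1,\dots,L\}$, with $1\le K\le N^{-c}N_j$ and $\rho_j\le1$, and let $S=S_{j,\Lambda}$. There is an event $\Omega$ determined by $Z'$ such that $\{\|Z\|_\infty\le m\}\setminus\Omega$ is negligible and the following holds for $0\le\lambda\le L$.

(a) On $\Omega$, for all $u\in V_\Lambda$, with $c'>0$ depending only on $c$ and $h$,
$$E'\|u-S\cA u\|_\lambda^2\lesssim N^{-c'}\|u\|_\lambda^2+\rho_j^2L^2\|u\|_-^2 .$$

(b) For deterministic $g$ with $\sum|k|^{2s}|g_{kl}|^2\lesssim1$,
$$E\one_\Omega\|S(\cA g+\epsilon)\|_\lambda^2\lesssim2^{jd}\Big(\|g\|_\lambda^2+\rho_j^2L^2\big(\|g\|_-^2+N^{2\nu-2s}+\tau^2\big)\Big).$$
The bounds are uniform in $N,L,j,\Lambda$ and $\lambda$.
\end{proposition}

\begin{proof}
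\emph{The event.} For $u\in V_\Lambda$, \eqref{approx} gives $\|u^\perp\|\lesssim N^{1-cp}\|u\|_-$. Also $B_j\lesssim1$. By \eqref{pq}, Lemma \ref{bound}(b) therefore reads
\begin{equation}\label{opV}
|\cA_zu|_j\lesssim\|u\|_-\qquad\text{for all }u\in V_\Lambda .
\end{equation}
Let $\Omega$ be the part of $E_{Z'}$ where $[Z']\le\log N$ and \eqref{opV} holds for $z=Z'$. Each $\sum_l\xi_{il}\psi_l$ is a Gaussian trigonometric polynomial of degree $O(L)$ and variance at most $2L$. So $\|Z-Z'\|_\infty\lesssim\kappa\sqrt L\log N\lesssim N^{-h}\log N$ outside a negligible event. It follows that $\{\|Z\|_\infty\le m\}\setminus\Omega$ is negligible. We now work on $\Omega$, where $a_i\asymp1$ and $\|a_i\|_{C^1}\lesssim1$.

\medskip
\emph{The operators $M_i^{-1}$.} They are bounded in $L^2$, because $a_i\gtrsim1$. Let $w\in F_L$ and $w_0=\Pi_L(w/a_i)$. Then $\|w_0'\|\lesssim\|w'\|$ and $\|w_0-w/a_i\|\lesssim\|w'\|/L$. Since $w-M_iw_0=\Pi_L(a_i(w/a_i-w_0))$, we get $\|M_i^{-1}w-w_0\|\lesssim\|w'\|/L$. Differentiation has norm at most $\pi L$ on $F_L$, so $\|(M_i^{-1}w)'\|\lesssim\|w'\|$. By symmetry and duality, $M_i^{-1}$ is bounded for $\|\cdot\|_-$, and hence for every $\|\cdot\|_\lambda$. Moreover
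\begin{equation}\label{eta}
E'|\langle\eta_i,w\rangle|^2=\|(M_i^{-1}w)'\|^2\lesssim\|w'\|^2\qquad\text{for }w\in F_L .
\end{equation}

\medskip
\emph{The mean.} Put $\mathcal B_i=\sum_{l\le L}\xi_{il}\varphi_l/\omega_l$. On $C_i$, write $\theta$ for $\theta(Nx-i)$. There $a_Z=a_{Z'}e^{-\kappa\theta\mathcal B_i}$, so
\begin{equation}\label{dec}
(\cA g)_i=(\cA_{Z'}g)_i+U_i(g),\qquad U_i(g)=\int\theta_i(x)\Big\langle(ga_{Z'})(x,\cdot),\frac{1-e^{-\kappa\theta\mathcal B_i}}{\kappa}\Big\rangle dx .
\end{equation}
Let $v(y)=E\mathcal B_i(y)^2$, which satisfies $\|v\|_{C^1}\lesssim\log N$. For real $t$ we have
$$E\big[\omega_l\xi_{il}e^{-t\mathcal B_i(y)}\big]=-t\varphi_l(y)e^{t^2v(y)/2}.$$
Put $\bar a=a_{Z'}e^{\kappa^2\theta^2v/2}$, and let $\Theta_i=N^d\theta^2(Nx-i)$, a probability density on $C_i$. As $\eta_i$ is centered,
$$E'[\eta_i(\cA g)_i]=M_i^{-1}\Pi_L\int\Theta_i(x)\,(\bar ag)(x,\cdot)\,dx=:m_i(g).$$
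Hence $E'S\cA g=Tm(g)$, where $(Tm)_{kl}=N_j^{-d}\sum_{i\in G_j}\overline{e_k(x_i)}\langle m_i,\varphi_l\rangle$ for $(k,l)\in\Lambda$. Discrete orthogonality gives $\|Tm\|_\lambda^2\le N_j^{-d}\sum_{i\in G_j}\|m_i\|_\lambda^2$. In particular
\begin{equation}\label{mean1}
\|E'S\cA g\|_\lambda^2\lesssim2^{jd}\|g\|_\lambda^2 .
\end{equation}
If $u\in V_\Lambda$ then $u(x,\cdot)\in F_L$, so
$$m_i(u)=\int\Theta_iu\,dx+M_i^{-1}\Pi_L\int\Theta_i(\bar a-a_i)u\,dx .$$
The operator $T$ maps the first term to the function with coefficients
$$u_{kl}\int\theta(x)^2e_k(x/N)\,dx=u_{kl}(1+O(N^{-c})).$$
For the second term, $[Z']\le\log N$ gives $\|\bar a(x,\cdot)-a_i\|_{C^1}\lesssim N^{-\min(1,h-\delta)}\log N$ for $x\in C_i$. Discrete orthogonality gives $N_j^{-d}\sum_{i\in G_j}\int\Theta_i\|u(x,\cdot)\|_\lambda^2dx=\|u\|_\lambda^2$. Therefore
\begin{equation}\label{mean2}
\|u-E'S\cA u\|_\lambda^2\lesssim N^{-c'}\|u\|_\lambda^2 .
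\end{equation}

\medskip
\emph{The variance.} Suppose that, given $Z'$, each $y_i$ is a function of $((\xi_{il})_l,\epsilon_i)$. The cells are then conditionally independent. By \eqref{eta}, the Gaussian variable $\langle\eta_i,\varphi_l\rangle$ has variance $\lesssim\omega_l^2$. The Cauchy--Schwarz inequality gives
\begin{align}
E'\|Sy-E'Sy\|_\lambda^2&\le N_j^{-2d}\sum_{i\in G_j}\sum_{(k,l)\in\Lambda}\Big(1+\frac{\lambda^2}{\omega_l^2}\Big)E'|y_i\langle\eta_i,\varphi_l\rangle|^2\notag\\
&\lesssim\rho_j^2L^2\,N_j^{-d}\sum_{i\in G_j}(E'|y_i|^4)^{1/2}.\label{fluct}
\end{align}
To bound $U_i$, write $(1-e^{-\kappa\theta\mathcal B_i})/\kappa=\theta\mathcal B_i+w$. The variable $\langle ga_{Z'},\mathcal B_i\rangle$ is Gaussian, with variance $\lesssim\|g(x,\cdot)\|_-^2$. Also $w(0)=0$, and $w'=\theta\mathcal B_i'(e^{-\kappa\theta\mathcal B_i}-1)$ has $L^4(P)$ norm $\lesssim\kappa\sqrt L\lesssim1$ at each $y$. By Minkowski's inequality,
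$$(E'|U_i(g)|^4)^{1/2}\lesssim N^d\int_{C_i}\|g(x,\cdot)\|_-^2dx .$$
The average of the right side over $G_j$ is $\lesssim2^{jd}\|g\|_-^2$ in general, and it equals $\|g\|_-^2$ when $g\in V_\Lambda$.

Part (a) now follows from \eqref{opV}, \eqref{dec}, \eqref{mean2} and \eqref{fluct}. Part (b) follows from \eqref{dec}, \eqref{mean1}, \eqref{fluct} and Lemma \ref{bound}(a), since $\|g^\perp\|\lesssim N^{-s}$ by \eqref{approx}.
\end{proof}

\subsubsection{Proof of the sharp rates}\label{sharp}

We prove Theorem \ref{up}. A function $f\in M(s,R)$ is supported inside $Q$. Periodizing it, with period $1$ in $x$ and $4$ in $y$, shows that $\sum(|k|+l)^{2s}|f_{kl}|^2\lesssim1$. So the part $r$ of $f$ with indices outside $\Lambda(L,s')$ satisfies
\begin{equation}\label{bias}
\|r\|\lesssim L^{-s},\qquad\|r\|_-\lesssim L^{-s-\min(1,s/s')}.
\end{equation}
If $s'>d$, then $|\Lambda(L,s')|\lesssim\sum_{l\le L}L^d(L/l)^{d/s'}\lesssim L^{d+1}$.

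\medskip
\emph{Choice of the parameters.} Let $\Gamma$ be a large constant, fixed below. Take $L=\lceil n^{\alpha/s}\rceil$. Let $N$ be the least power of two with $N\ge N_*$ and $N^d\ge\Gamma^2L^{d+1}$. Put $\rho^2=L^{d+1}/N^d$ and $\lambda=\Gamma\rho L\le L$. By \eqref{balance} and $N\ge N_*$,
\begin{equation}\label{tune}
\rho L\tau\asymp\lambda\tau\asymp L^{-s},\qquad N^{\nu-s}\le\tau,
\end{equation}
with constants depending on $\Gamma$. We choose $s'>d$ such that
\begin{equation}\label{sprime}
L^{-s-\min(1,s/s')}\lesssim\tau .
\end{equation}
If $s>d$, then $s'=s$ works, by \eqref{tune}. If $s\le d$ we are in the rough case, where $N\asymp N_*$, $\tau\asymp N^{\nu-s}$ and $L\asymp N^{(2s+d-2\nu)/(2s+d+3)}$. Then any $s'$ close enough to $d$ works, because $\nu>1/2$ and
\begin{align*}
s(1+1/d)(2s+d-2\nu)-(s-\nu)(2s+d+3)&=2s^2/d-2s+\nu(d+3-2s/d)\\
&\ge-d/2+\nu(d+1)>0 .
\end{align*}
Define $c>0$ by $1+1/s'=(1-3c)(1+1/d)$. Take $p,q$ as in \eqref{pq}, and $J=\lfloor c\log_2L\rfloor$. For large $n$ and $j\le J$, we have $L^{1+1/s'}\le N^{1-3c}\le N^{-c}N_j$ and $|\Lambda_j|/N_j^d\le C\rho^2\le C\Gamma^{-2}$. So Proposition \ref{step} applies to each $\Lambda_j$. Let $\Omega$ be the intersection of the corresponding events.

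\medskip
\emph{The recursion.} Let $f_j$ be the projection of $f$ on $V_{\Lambda_j}$. Put $r_j=f-f_j$, $u_j=f_j-\hat f^{(j)}$ and $S_j=S_{j,\Lambda_j}$. By \eqref{est},
$$u_j=(I-S_j\cA)(u_{j+1}+r_{j+1}-r_j)-S_j(\cA r_j+\epsilon).$$
The vector $u_{j+1}+r_{j+1}-r_j$ lies in $V_{\Lambda_j}$. Given $Z'$, it depends only on the variables $\xi_{il},\epsilon_i$ with $i\in G_{j+1}\cup\dots\cup G_J$. It is therefore conditionally independent of $S_j\cA$, and Proposition \ref{step}(a) applies to it. By \eqref{bias}, \eqref{tune} and \eqref{sprime},
$$\|r_j\|_-\lesssim2^{(s+1)j}\tau,\qquad\|r_j\|_\lambda\lesssim2^{(s+1)j}L^{-s}.$$
Also $\rho^2L^2\|u\|_-^2\le\Gamma^{-2}\|u\|_\lambda^2$. With $t_j=E\one_\Omega\|u_j\|_\lambda^2$, Proposition \ref{step} and \eqref{tune} give
$$t_j\le C_0(N^{-c'}+\Gamma^{-2})\,t_{j+1}+C_\Gamma\,2^{(2s+2+d)j}L^{-2s},\qquad t_{J+1}\lesssim L^2,$$
where $C_0$ does not depend on $\Gamma$. Fix $\Gamma$ so large that
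$$2C_0\Gamma^{-2}\le\min\big(2^{-(2s+3+d)},\,2^{-(2s+2)/c}\big).$$
For large $n$ we have $N^{-c'}\le\Gamma^{-2}$. The first bound on $\Gamma$ makes the accumulated errors a convergent geometric series. The second makes the contribution of $t_{J+1}$ at most $O(L^{-2s})$. Hence $t_0\lesssim L^{-2s}$, and $E\one_\Omega\|\hat f^{(0)}-f\|^2\lesssim L^{-2s}$.

The final projection does not increase the error and bounds it by $2R$. Since $\{\|Z\|_\infty\le m\}\setminus\Omega$ is negligible,
$$E\one_{\{\|Z\|_\infty\le m\}}\|\hat f_n-f\|^2\lesssim L^{-2s}.$$
Under $C_h$, the actual law of $(\mu,\xi,W)$ has a density with respect to the law just used, namely the density of $\mu$ with respect to $Z$. It is square integrable and vanishes when $\|Z\|_\infty>m$. The Cauchy--Schwarz inequality gives $E_f\|\hat f_n-f\|\lesssim L^{-s}\le n^{-\alpha}$. \qed

\subsection{Proof of the almost sure results}

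We prove Theorem \ref{stab}. The class $M(s,R)$ is convex and symmetric, so it suffices to take $g=0$ in (i).

\subsubsection{The stability estimate}

By $C_h$ we may take $\mu=Z$ and work on $\{\|Z\|_\infty\le m\}$. Fix $\beta'>\beta$. For a power of two $N$, put $L=\lfloor N^{1/\beta'}\rfloor$, $K=L^{1+1/s}$ and $\Lambda=\Lambda(L,s)$. Then $|\Lambda|\lesssim(L^{d+1}+K^d)\log L$. Since $\beta'$ exceeds both $1+1/d$ and $1+1/s$, there is $c>0$ such that $K\le N^{1-2c}$ and $|\Lambda|\le N^{d-2c}$ for large $N$. Choose $p,q$ by \eqref{pq}.

\medskip
\emph{A lower bound on $V_\Lambda$.} Give $V_\Lambda$ the norm $\|\cdot\|_-$. For a fixed $J$, consider the operators $\mathcal E_j=I-S_{j,\Lambda}\cA$ on $V_\Lambda$, with $0\le j\le J$. They are independent given $Z'$. On $V_\Lambda$ we have $\|u\|_\lambda\asymp L\|u\|_-$ for $\lambda=L$. So Proposition \ref{step}(a) gives $E'\|\mathcal E_ju\|_-^2\lesssim N^{-c''}\|u\|_-^2$ on the intersection of its events, where $c''>0$ does not depend on $J$. Summing over an orthonormal basis, we obtain
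$$E'\|\mathcal E_0\cdots\mathcal E_J\|_{HS}^2\lesssim N^{d-c''(J+1)}\le N^{-1}$$
if $J$ is large enough. Thus $\|\mathcal E_0\cdots\mathcal E_J\|\le1/2$ except with probability $O(1/N)$.

Outside a negligible event, $\cA$ is bounded from $V_\Lambda$ to $|\cdot|_j$, by \eqref{opV} with $z=Z$. Likewise $S_{j,\Lambda}$ is bounded in the other direction. Indeed its adjoint is the matrix of Lemma \ref{matrix} with $z_{il}=\langle\eta_i,\varphi_l\rangle/\omega_l$, and that lemma applies given $Z'$ by \eqref{eta}. The identity
$$I-\mathcal E_0\cdots\mathcal E_J=\sum_{j\le J}\mathcal E_0\cdots\mathcal E_{j-1}S_{j,\Lambda}\cA$$
now shows that, except with probability $O(1/N)$,
\begin{equation}\label{coercive}
\|u\|_-\lesssim\sum_{j\le J}|\cA u|_j\qquad\text{for all }u\in V_\Lambda .
\end{equation}

\medskip
\emph{The remainder.} Write $f\in M(s,R)$ as $u+r$, where $u$ is its projection on $V_\Lambda$. We claim that outside a negligible event, simultaneously for all such $f$,
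\begin{equation}\label{rem}
|\cA r|_j\lesssim L^{-s-1}\log^4N .
\end{equation}
Note that $N^{\nu-s}\le L^{-s-1}$. For powers of two $K',L'\le N_J/4$, let $r'$ be the part of $r$ with $K'\le1+|k|<2K'$ and $L'\le l<2L'$. There are $O(\log^2N)$ such blocks. The rest of $r$ has $L^2$ norm $\lesssim N^{-s}$ and is controlled by \eqref{crude}. For a block, Lemma \ref{bound}(b) and \eqref{approx} give
$$|\cA r'|_j\lesssim\big(\log^2N+(L'/L'')^{1/2}\big)\|r'\|_-+N^{\nu-s},\qquad L''=(N/K')^d\ge1 .$$
By \eqref{bias}, $\|r'\|_-\lesssim L^{-s-1}$, which suffices when $L'\le L''$. When $L'>L''$ we also use $\|r'\|_-\lesssim(L'\max(K',L')^s)^{-1}$, which gives
$$(L'/L'')^{1/2}\|r'\|_-\lesssim\big(L''\max(K',L'')^s\big)^{-1}.$$
The product $L''\max(K',L'')^s$ equals $N^s(L'')^{1-s/d}$ if $L''\le N^{d/(d+1)}$, and $(L'')^{s+1}$ otherwise. It is therefore at least $\min(N^s,N^{(s+1)d/(d+1)})\ge L^{s+1}$. This proves \eqref{rem}.

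\medskip
We have $\|f\|\lesssim L\|u\|_-+L^{-s}$. Combine this with \eqref{crude}, \eqref{coercive}, \eqref{rem} and the Borel--Cantelli lemma. Almost surely, for all large powers of two $N$ and all $f\in M(s,R)$,
$$\|f\|\lesssim L^{1+\nu\beta'}\|A_\mu f\|+L^{-s}\log^4L .$$
Optimizing in $N$ gives the stability estimate for each $\gamma'<s/(s+1+\nu\beta')$. It remains to let $\beta'$ decrease to $\beta$ along a sequence.

\subsubsection{Sharpness and loss of uniqueness}

We return to the notation of Section 5.2. Let $s>\nu$, let $L$ run through the powers of two, and put $N=\max(K_0,L^{(s+1)/(s-\nu)})\asymp L^\beta$. Consider the quadratic form
$$\mathcal Q(\vartheta)=\sum_{|k|>K_0}\min(|k|,N)^{2s}|\hat g_\vartheta(k)|^2 .$$
By Proposition \ref{tail}, $E\operatorname{tr}\mathcal Q\lesssim DL^{-2}N^{2s-2\nu}$. Markov's inequality and the Borel--Cantelli lemma show that, almost surely, $\operatorname{tr}\mathcal Q\le DL^{-2}N^{2s-2\nu}\log^2L$ for all large $L$. As $\dim\mathcal N_0\ge D/2$, some unit vector $\vartheta\in\mathcal N_0$ satisfies
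$$\mathcal Q(\vartheta)\le2L^{-2}N^{2s-2\nu}\log^2L .$$
Let $w$ be the part of $g_\vartheta$ with $|k|\le N$. It is zero if $N=K_0$, and otherwise $\|w\|_{H^s}\lesssim L^s\log L$. By \eqref{mask}, the function $f=\phi_\vartheta-\chi w$ satisfies
$$\|f\|_{H^s}\lesssim L^s\log L,\qquad\|f\|\ge1,\qquad\|A_\mu f\|\lesssim\|g_\vartheta-w\|\lesssim L^{-1}N^{-\nu}\log L .$$
After rescaling we obtain $f_L\in M(s,R)$ with $\|f_L\|\gtrsim L^{-s}/\log L$ and $\|A_\mu f_L\|\lesssim L^{-s-1-\nu\beta}$. This rules out every exponent $\gamma'>\gamma$ and completes the proof of (i).

Finally let $s<\nu$ and fix $L$. Proposition \ref{tail} shows that $g_1\in H^s(\mathbb T^d)$ almost surely. By \eqref{mask},
\begin{equation}\label{kernel}
f=\phi_1-\chi g_1
\end{equation}
is nonzero and satisfies $A_\mu f=0$. A nonzero multiple of it belongs to $M(s,R)$, which proves (ii). \qed

\end{document}
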